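# The Time Complexity of Learning Languages from Positive Data and Negative Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a model due to Jain and Kinber, a learner sees the sentences of a language and receives a negative counterexample whenever a conjecture overgeneralizes. We study the running time of such learners for an arbitrary grammar formalism with polynomial-time parsing. Conjectures may include alternating finite automata, and the work of the teacher is not charged. Let $s$ bound the number of bits in a grammar for the target, let $n$ be the length of the longest example, and let $\sigma$ be the number of distinct suffixes of strings outside the target. We give a randomized learner which, knowing $s$, with high probability identifies the target after $O(s)$ revisions that take total time
$$\mathrm{poly}(s,n)\cdot\bigl(1+\min(\sigma,\ 2^s/\sigma)\bigr).$$
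Thus time $2^{s/2}\,\mathrm{poly}(s,n)$ always suffices, and polynomial time suffices when the complement of the target is large. For co-infinite targets, including all co-infinite context-free languages, polynomial time is achieved deterministically and without knowledge of $s$. If some pseudorandom function has essentially optimal security, then for some formalism the exponent of our bound is optimal throughout the range of $\sigma$, among learners whose conjectures can be parsed in time essentially linear in their size. Under standard cryptographic assumptions, cofinite regular languages given by nondeterministic automata cannot be learned in polynomial time with any polynomial-time parsable conjectures, and finite ones cannot with context-free conjectures alone.

## 1 Introduction

Does it help a language learner to be corrected? Gold [Gol67] showed that positive data alone do not suffice to identify even the regular languages in the limit. Jain and Kinber [JK08] added a teacher who answers each overgeneral conjecture with a string that it wrongly generates. This combines Gold's texts with the subset queries of Angluin [Ang88]. In the resulting model every indexed family is learnable. So is the class of all recursively enumerable languages, if semantic convergence with one wrong string is accepted. For the latter result, the learner encodes questions of its own in its conjectures and reads the answers off the teacher's reactions.

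These results, and subsequent bounds on the number of counterexamples [JK06], do not address feasibility. The learner for indexed families tries grammars one after another, so it may consider about $2^s$ of them before reaching a grammar of $s$ bits. We ask how much of this search the corrections can remove. For the question to make sense, conjectures must be easy to parse. Otherwise the learner could hide its search inside the grammar that it outputs.

Efficient grammar learning has mostly been studied with other kinds of information. Deterministic finite automata are learnable in polynomial time from membership and equivalence queries [Ang87]. Extensions of that algorithm to alternating automata [AEF15] are not polynomial in the size of the target automaton. For context-free grammars there are efficient algorithms that use structural data [Sak90] or apply to subclasses [CE07]. Under cryptographic assumptions, neither nondeterministic automata nor context-free grammars are learnable in polynomial time from labelled examples and membership queries [AK95]. Learning without false positives from positive examples and membership queries is studied in [HMVZ26].

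The closest earlier work is that of Bshouty, Cleve, Gavaldà, Kannan and Tamon [BCG+96]. They implement the halving algorithm [BF72, Ang88] by a vote among sampled hypotheses. In this way they learn Boolean circuits from equivalence queries and an NP oracle, and also from subset and superset queries, which together simulate that oracle. We use their voting method. Our teacher, however, answers no superset queries, and its replies depend only on how a conjecture behaves outside the target. We measure how much computation can be obtained from such a teacher. It amounts to one circuit evaluation for each suffix of a non-member, and the learner can obtain it without knowing where the non-members lie.

Section 2 fixes notation, and Section 3 defines the cost of learning. Our time bounds may depend on the lengths of positive examples but not on those of counterexamples. A learner therefore gains no time by provoking a very long counterexample.

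Section 4 contains the main upper bound (Theorem 12). For every formalism with polynomial-time parsing, a randomized learner that knows $s$ has cost $1+\min(\sigma,2^s/\sigma)$, up to a polynomial factor. It revises its grammar $O(s)$ times and never adopts an overgeneral one. Its conjectures are unions of grammars of the formalism and alternating automata. For examples of bounded length, the theorem also covers teachers who inspect only short strings. In particular, if some fixed string never occurs inside a sentence, then counterexamples of length $\max(n,s+O(1))$ suffice for polynomial time.

Section 5 treats co-infinite targets and the unrestricted teacher. Here the learner can be deterministic and needs no size bound (Theorem 15). Given a size bound and conjunctive conjectures, it can even finish with a shortest grammar for the target (Theorem 17).

Section 6 gives conditional lower bounds. Suppose that exhaustive key search is essentially the best attack on some pseudorandom function. Then there is a formalism for which targets with $\sigma\approx 2^{\alpha s}$ require time $2^{(\min(\alpha,1-\alpha)-o(1))s}$, provided that parsing time is essentially linear in the size of a conjecture (Theorem 20). This matches Theorem 12 for every rational $\alpha\in(0,1)$. Under standard assumptions, we also show that the polynomial-time results extend neither to cofinite targets nor to purely context-free conjectures (Theorem 21).

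## 2 Notation and Preliminaries

We fix a finite alphabet $\Sigma\supseteq\{0,1\}$. The empty string is $\Lambda$, and $\Sigma^{\le \ell}$ is the set of strings of length at most $\ell$. Both $\Lambda$ and $w$ count as suffixes of $w$. A *text* for $L$ lists all members of $L$ and nothing else, possibly with repetitions and pauses. Logarithms are binary. Time is measured on a random access machine.

We use the fact that a uniformly random affine map between vector spaces over $GF(2)$ takes uniform and pairwise independent values on distinct points.

**Definition 1** A *grammar system* $\mathcal G$ assigns a language $L(g)\subseteq\Sigma^*$ to each binary string $g$, called a *grammar*. It is *parsable* if $w\in L(g)$ is decidable in time polynomial in $|g|+|w|$. The *size* of a language is the length of its shortest grammar.

Nondeterministic automata, regular expressions, context-free grammars and tree-adjoining grammars are parsable systems, where an ill-formed code denotes $\emptyset$. So are *conjunctive grammars* [Okh01]. These extend context-free grammars by rules $A\to\alpha_1\,\&\cdots\&\,\alpha_k$, which let $A$ generate every string generated by all the $\alpha_i$. An *alternating automaton* is a conjunctive grammar with rules of the forms $A\to\Lambda$, $A\to aB$ and $A\to B_1\,\&\cdots\&\,B_k$. We describe alternating automata in the following way.

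**Definition 2** A *circuit automaton* is a deterministic automaton that reads its input from right to left and whose states are bit vectors of a fixed length. It is given by an initial state, a Boolean circuit for the transition on each letter, and a circuit that recognizes the accepting states.

A circuit automaton accepts a regular language. Up to logarithmic factors, it can be run on $w$ in time proportional to its size times $|w|+1$. The next facts are standard; compare [CKS81].

**Proposition 3** *(a) A circuit automaton can be converted in polynomial time into an equivalent alternating automaton.*

*(b) A circuit that decides a set $H\subseteq\Sigma^{\le\ell}$ can be converted into a circuit automaton for $H$ by adding $\mathrm{poly}(\ell)$ gates.*

PROOF. (a) Assume that all gates are AND and NOT gates. For each wire $\gamma$ and bit $v$, introduce a nonterminal $[\gamma,v]$. It is to generate the strings $u$ such that $\gamma$ has value $v$ in the state reached on $u$.

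An AND gate with inputs $\gamma_1,\gamma_2$ gets the rules $[\gamma,1]\to[\gamma_1,1]\,\&\,[\gamma_2,1]$ and $[\gamma,0]\to[\gamma_i,0]$ for $i=1,2$. A NOT gate gets $[\gamma,v]\to[\gamma_1,1-v]$. A state bit $\gamma$ gets $[\gamma,v]\to a[\gamma_a,v]$, where $\gamma_a$ carries its new value on the letter $a$. It also gets $[\gamma,v]\to\Lambda$ if its initial value is $v$. The start symbol is $[\gamma,1]$ for the acceptance wire $\gamma$. Correctness follows by induction on $|u|$ and on the depth of a wire.

(b) Store the input in the state, with a flag for overflow, and apply the given circuit. ∎

## 3 The Cost of Learning with Negative Counterexamples

We first describe the teacher.

**Definition 4** Let $N$ be a natural number or $\infty$. A *teacher for $L$ with horizon $N$* responds to a conjecture $h$ as follows. If $L(h)-L$ contains a string of length at most $N$, it *rejects* $h$ and places some such string on a read-only tape. Otherwise it *accepts* $h$.

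Horizon $\infty$ gives the basic model of [JK08]. Finite horizons are analogous to the models with bounded counterexamples in that paper.

Our efficiency measure builds on the implicit prediction errors of Pitt [Pit89], which we call misses.

**Definition 5** A *learner* holds a current grammar $C$, initially for $\emptyset$, and reads members of $L$ one at a time. An example outside $L(C)$ is a *miss*. After a miss the learner performs a *revision*, in which it may submit any number of conjectures and change $C$. Other examples are ignored.

(a) The *cost* is the total time spent on initialization and revisions. It includes writing the conjectures and reading any parts of counterexamples that the learner chooses to read. It excludes parsing the incoming examples with $C$.

(b) The learner is *safe* if $L(C)\subseteq L$ at all times.

(c) The learner is *monotone* if $L(C)$ never shrinks and each revision puts the missed example into $L(C)$.

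We use two modes.

- In the *unbounded mode*, the horizon is $\infty$, examples have arbitrary lengths, and $n$ denotes the length of the longest miss so far.
- In the *bounded mode*, the learner is given $n\ge1$, all examples have length at most $n$, and the horizon is any $N\ge n$.

In both modes, examples and counterexamples may depend on the preceding interaction. The cost will be governed by the following quantity.

**Definition 6** Let $Z_N(L)$ be the set of suffixes of those strings outside $L$ that have length at most $N$. Let $\sigma_N(L)$ be its cardinality. Put
$$B(s,\sigma)=1+\min(\sigma,\ 2^s/\sigma),$$
with $B(s,0)=B(s,\infty)=1$.

Note that $\sigma_\infty(L)=\infty$ exactly when $L$ is co-infinite, and that $B(s,\sigma)\le 1+2^{s/2}$ always.

A bound on misses yields both identification in the limit and distribution-free learning.

**Proposition 7** *Consider a safe monotone learner for $L$.*

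*(a) If it has finitely many misses on a text for $L$ and completes its revisions, then its last grammar generates $L$.*

*(b) Suppose that the examples are drawn independently from a distribution $\mu$ on $L$. Suppose also that, with probability at least $1-\delta/2$, the learner completes its revisions and has at most $M$ misses. Then, after $\lceil(2M+8\ln(2/\delta))/\epsilon\rceil$ examples, $\mu(L(C))\ge1-\epsilon$ with probability at least $1-\delta$.*

PROOF. (a) Every example belongs to $L(C)$ once it has been processed, and stays there. Safety gives the other inclusion.

(b) Let $m$ be the number of examples. If $\mu(L(C))<1-\epsilon$ at the end, then this held throughout. As long as it holds, the next example is a miss with conditional probability greater than $\epsilon$. Hence the probability that it holds throughout with at most $M$ misses is at most
$$\Pr[\mathrm{Bin}(m,\epsilon)\le m\epsilon/2]\le e^{-m\epsilon/8}\le\delta/2. \qquad∎$$

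The protocol of [JK08] allows one conjecture per example. Our learners can follow it by queuing examples during a revision and repeating $C$ between revisions. For deterministic learners, part (a) then gives **NCEx**-identification in the sense of that paper.

## 4 An Upper Bound for All Targets

Fix a parsable system $\mathcal G$. Conjectures and current grammars will be finite unions of $\mathcal G$-grammars and circuit automata, so they are parsable too. We write $Z=Z_N(L)$ and $\sigma=\sigma_N(L)$. The set $Z$ is closed under taking suffixes.

We begin with the device that extracts computation from the teacher. A conjecture hashes each suffix of its input to a candidate solution of a search problem, and generates the input if some candidate works. To decide whether the conjecture overgeneralizes, the teacher must in effect try one candidate for each element of $Z$.

**Proposition 8** *For each $k\ge0$ one can sample, in time $\mathrm{poly}(k)$, a map $\chi:\Sigma^*\to\{0,1\}^k$ with the following properties.*

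*(a) For each $y\in\{0,1\}^k$, we have $\Pr[y\in\chi(Z)]\le\sigma/2^k$. If $\sigma\ge2^{k+3}$, then $\Pr[y\in\chi(Z)]\ge3/4$.*

*(b) From $\chi$ and a circuit $\varphi$ with $k$ inputs, one can construct in polynomial time a circuit automaton that is rejected if and only if $\varphi(y)=1$ for some $y\in\chi(Z)$.*

PROOF. Let $d$ be the least number of the form $2\cdot3^i$ with $d\ge3k+12$ and $2^d>|\Sigma|$. Represent $GF(2^d)$ by the irreducible polynomial $X^d+X^{d/2}+1$, and identify the letters with distinct nonzero field elements. Choose a field element $\theta$ and an affine map $A:GF(2)^d\to GF(2)^k$, uniformly and independently. Define
$$P(\Lambda)=0,\qquad P(au)=a+\theta P(u),\qquad \chi(u)=A(P(u)).$$

(a) Each $\chi(u)$ is uniform, which gives the first bound.

Suppose that $\sigma\ge D=2^{k+3}$, and let $Z_0$ consist of $D$ shortest elements of $Z$. Since $Z$ is closed under suffixes, they all have length less than $D$. For distinct $u,u'\in Z_0$, the difference $P(u)-P(u')$ is a nonzero polynomial in $\theta$ of degree less than $D$. Thus $P$ fails to be injective on $Z_0$ with probability at most $D^3/2^d\le1/8$.

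Fix $\theta$ for which $P$ is injective on $Z_0$. The number of $u\in Z_0$ with $\chi(u)=y$ is then a sum of pairwise independent indicators, with mean $8$. By Chebyshev's inequality it is zero with probability at most $1/8$.

(b) After reading $u$, the automaton stores $P(u)$ and a flag. The flag records whether $\varphi(\chi(u'))=1$ for some suffix $u'$ of $u$, and the automaton accepts when it is set. So the automaton generates a non-member within the horizon exactly when some $u'\in Z$ satisfies $\varphi(\chi(u'))=1$. ∎

The learner does not know $\sigma$ and must estimate it. It must also sample from a set of grammars. The next two propositions use the familiar hashing method for these tasks [Sto83, JVV86, BGP00]. We include proofs because the number of variables in the satisfiability questions must not increase.

**Proposition 9** *Let $v\in[0,\infty]$. Suppose that, for $0\le j\le J$, we can run independent trials of an event $E_j$ such that $\Pr[E_j]\le v/2^j$, and $\Pr[E_j]\ge3/4$ whenever $v\ge2^{j+3}$. With $O(\log((J+2)/\eta))$ trials of each event, we can find $j_0\in\{-1,\ldots,J\}$ such that, with probability at least $1-\eta$,*
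$$j_0\ge0\ \Rightarrow\ v>2^{j_0-2},\qquad\qquad j_0<J\ \Rightarrow\ v<2^{j_0+4}.$$

PROOF. Say that $j$ *passes* if $E_j$ occurs in more than half of its trials. Let $j_0$ be the largest index that passes, or $-1$ if there is none. By Hoeffding's inequality, with probability at least $1-\eta$, no $j$ with $v\le2^{j-2}$ passes and every $j$ with $v\ge2^{j+3}$ passes. Apply these facts to $j_0$ and $j_0+1$. ∎

Let $V$ be a nonempty finite set of grammars. A list of members of $V$ is *$\ell$-representative* if, for each $x\in\Sigma^{\le\ell}$, the fraction of the list that generates $x$ is within $1/6$ of the fraction of $V$ that generates $x$.

**Proposition 10** *Let $\ell\ge1$.*

*(a) $V$ has an $\ell$-representative list of length $c\ell$, where $c$ depends only on $\Sigma$.*

*(b) Suppose that the members of $V$ are coded by $b$-bit strings and recognized by a given circuit. An $\ell$-representative list can be found with probability at least $1-\eta$, in time polynomial in $b$, $\ell$, $\log(1/\eta)$ and the size of the circuit, using satisfiability tests for circuits with $b$ inputs.*

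PROOF. Draw $r$ independent members from a distribution within total variation distance $1/25$ of the uniform distribution on $V$. Since $1/25+1/8<1/6$, Hoeffding's inequality shows that the list fails to be representative with probability at most $2|\Sigma|^{\ell+1}e^{-r/32}$. This proves (a). For (b), it remains to sample from such a distribution.

Let $E_j$ be the event that a random affine map $A:\{0,1\}^b\to\{0,1\}^j$ vanishes on some member of $V$. One satisfiability test decides it. By the union bound and Chebyshev's inequality, Proposition 9 applies with $v=|V|$ and $J=b$. Since $E_0$ always occurs and $|V|\le2^b$, we obtain $j\ge0$ with
$$1/4<|V|/2^j<16.$$

Choose a fresh map $A$ with this $j$. Using $O(b)$ tests and prefix search, list the members of $V\cap A^{-1}(0)$, giving up if there are more than $400$. Otherwise choose $i$ uniformly from $\{1,\ldots,400\}$ and output the $i$-th member, if it exists.

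A given $g\in V$ lies in $A^{-1}(0)$ with probability $2^{-j}$. Conditioned on this, the expected number of other members there is less than $16$. By Markov's inequality, we then give up with probability at most $1/25$. Hence $g$ is output with probability between $(24/25)2^{-j}/400$ and $2^{-j}/400$.

An attempt therefore produces an output with probability greater than $1/2000$. Conditioned on an output, each $g$ has probability at least $(24/25)/|V|$, which gives the required distance from uniform. Repeating the attempt $O(\ell+\log(1/\eta))$ times yields the list. ∎

We now give the revision procedure. It keeps a size bound $t$, a length bound $\ell$, and a set $S$ of correctly labelled strings, initially empty. Let $V$ always denote the set of grammars of length at most $t$ that are consistent with $S$. This set is not stored explicitly. Initially $\ell=1$ in the unbounded mode and $\ell=n$ in the bounded mode.

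Revision on a miss $w$

1. Add $w$ to $S$ as a positive string, and add $\{w\}$ to $C$. If $|w|>\ell$, set $\ell=2|w|$.
2. Obtain an $\ell$-representative list for $V$. Let $H$ be the set of strings in $\Sigma^{\le\ell}$ generated by more than half of the list.
3. Conjecture $H$. If it is rejected with counterexample $x$, add $x$ to $S$ as a negative string and return to step 2.
4. Add $H$ to $C$.
5. In the unbounded mode only, conjecture each of the first $\ell$ grammars in length-lexicographic order, and add the accepted ones to $C$.

End of revision

Since $\mathcal G$ is parsable, Proposition 3(b) gives a circuit automaton for $H$ in time polynomial in $\ell$ and the total length of the list. Call a miss *long* if it changes $\ell$, and *short* otherwise.

**Proposition 11** *(a) This procedure is safe and monotone.*

*(b) If the lists are representative, then each rejection in step 3, and each short miss other than the first miss, multiplies $|V|$ by at most $2/3$.*

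*(c) If $L$ has size at most $s$, there are at most $s+1$ long misses.*

PROOF. (a) Only examples and accepted conjectures are added to $C$. An accepted conjecture is contained in $L$, because either $N=\infty$ or its strings have length at most $n\le N$.

(b) A counterexample belongs to $H$, so more than a third of $V$ generates it. Those grammars are removed. A short miss lies in $\Sigma^{\le\ell}$ but outside the most recent $H$, which was built for the current $V$ and $\ell$. So at most two thirds of $V$ generates it, and only those grammars remain.

(c) There are no long misses in the bounded mode. In the unbounded mode, each one at least doubles $\ell$. After $s+1$ of them, step 5 tries all grammars of length at most $s$. Then $L(C)=L$, and no further miss occurs. ∎

Step 5 serves only to ensure exact convergence. It may take effect late, after very long examples. The bounds below hold at every moment, including on example sequences that contain no long strings.

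**Theorem 12** *For every parsable system $\mathcal G$ and either mode, there is a randomized safe monotone learner with the following property. Given $s\ge1$ and $\delta$, on every target $L$ of size at most $s$, with probability at least $1-\delta$ it has at most $3s+4$ misses and cost at most*
$$\mathrm{poly}(s,n,\log(1/\delta))\cdot B(s,\sigma_N(L)).$$
*The learner is not told $\sigma_N(L)$, and needs to know only whether each conjecture is accepted. In the unbounded mode, it identifies $L$ from any text with probability at least $1-\delta$.*

PROOF. The idea is as follows. If $Z$ is small, the learner lists the non-members. If $Z$ is large, one conjecture tests about $\sigma$ grammars, so about $2^s/\sigma$ conjectures test them all.

Set $t=s$ and $b=s+1$, and code the grammars of length at most $s$ by $b$-bit strings. Give the $i$-th call of a randomized subroutine the failure probability $\delta/(2i^2)$. These probabilities sum to less than $\delta$, so we may assume that no call fails.

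For $0\le j\le J=b+5$, let $E_j$ be the event $0^j\in\chi(Z)$, where $\chi$ is drawn as in Proposition 8 with $j$ output bits. A trial takes one conjecture. Apply Proposition 9 with $v=\sigma$, and put $k=j_0-5$.

*Case 1: $k<s/2$.* Then $j_0<J$, so $\sigma<2^{s/2+9}$. Thus $\sigma^2<2^{s+18}$, and $\sigma=O(B(s,\sigma))$.

Replace step 2 by an exact computation of $H=L\cap\Sigma^{\le\ell}$. The conjecture $\Sigma^*u$ is rejected exactly when $u\in Z$. Starting from $\Lambda$ and extending members of $Z$ by one letter on the left, we find $Z\cap\Sigma^{\le\ell}$ with at most $1+|\Sigma|\sigma$ conjectures. This set contains every non-member of length at most $\ell$. Conjecturing $\{u\}$ for each of its elements tells us which are non-members.

This gives a circuit automaton for $H$ in time $(1+\sigma)\,\mathrm{poly}(\ell)$, and that automaton is accepted. Every miss after the first is long. By Proposition 11(c), there are at most $s+2$ revisions.

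*Case 2: $k\ge s/2$.* Then $\sigma>2^{k+3}>2^{s/2}$, so $B(s,\sigma)=1+2^s/\sigma$. Moreover, either $k=b$ or $\sigma<2^{k+9}$. In both situations,
$$2^{b-k}=O(B(s,\sigma)).$$

We test a circuit $\psi$ with $b$ inputs for satisfiability as follows. For each $p\in\{0,1\}^{b-k}$, apply Proposition 8(b) to the circuit $y\mapsto\psi(py)$, with $q$ independent choices of $\chi$, and submit the resulting automata. If $\psi$ is unsatisfiable, all are accepted. If $\psi(py)=1$ for some $p$ and $y$, one is rejected with probability at least $1-4^{-q}$. So a test costs $B(s,\sigma)$ times a polynomial.

Use these tests and Proposition 10(b) to carry out step 2. Initially $|V|<2^{s+1}$, and a grammar for $L$ always remains in $V$. Hence there are at most $2(s+1)$ reductions of the kind in Proposition 11(b). The number of misses is at most
$$1+(s+1)+2(s+1)=3s+4.$$
Step 2 is executed $O(s)$ times, and $S$ holds $O(s)$ strings of length at most $\ell$. In particular, $V$ is recognized by a circuit of size $\mathrm{poly}(s,\ell)$.

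Since $\ell\le2n+1$, the cost bound follows in both cases.

The only counterexamples that are read are those in step 3. They can instead be found letter by letter, with $O(\ell)$ conjectures of the forms $H\cap\Sigma^*u$ and $H\cap\{u\}$. Identification follows from Proposition 7(a). ∎

Proposition 7(b) now gives learning without false positives under any distribution. Parsing time can be included in the bound, because in the bounded mode $C$ is a union of circuit automata.

**Corollary 13** *Let $L$ have size at most $s$ in a parsable system, and let $\mu$ be a distribution on $L\cap\Sigma^{\le n}$. Given $s,n,\epsilon,\delta$ and a teacher with horizon $N\ge n$, a learner can find, with probability at least $1-\delta$, a grammar $C$ with $L(C)\subseteq L$ and $\mu(L(C))\ge1-\epsilon$. It uses $O((s+\log(1/\delta))/\epsilon)$ examples and total time $\mathrm{poly}(s,n,1/\epsilon,\log(1/\delta))\cdot B(s,\sigma_N(L))$.*

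A mild restriction on the target makes short counterexamples sufficient for polynomial time.

**Corollary 14** *Suppose that some string $u$ occurs in no member of $L$. With any horizon $N\ge\max(n,s+|u|)$, the bounds of Theorem 12 and Corollary 13 are polynomial. The learner need not know $u$.*

PROOF. The $2^s$ strings in $u\{0,1\}^s$ belong to $Z_N(L)$. ∎

## 5 Deterministic Learning of Co-infinite Languages

When the complement of the target is infinite, the length of a non-member can serve as a clock. This replaces hashing. The automaton used below is the kind that shows PSPACE-hardness of emptiness for alternating automata over one letter; see [JS07].

**Theorem 15** *For every parsable system $\mathcal G$, there is a deterministic safe monotone learner in the unbounded mode that identifies every co-infinite language of $\mathcal G$ from every text. It is given no size bound. On a target of size at most $s$, where $s\ge1$, it has $O(s)$ misses and cost $\mathrm{poly}(s,n)$.*

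PROOF. Consider a deterministic polynomial-space machine with a given input, and assume that it stays in its final configuration after halting. Build a circuit automaton whose states are the configurations. It starts in the initial configuration, performs one step of the machine on every letter, and accepts in accepting configurations. This takes polynomial time.

If the machine does not accept, the automaton generates $\emptyset$ and the teacher accepts it. If the machine accepts, the automaton generates all sufficiently long strings. Since $L$ is co-infinite, the teacher rejects it. Thus one conjecture decides an instance of any fixed problem in PSPACE.

Run the revision procedure with $t=1$ initially. Before step 2, double $t$ for as long as $V$ is empty. Emptiness of $V$ is decidable in space polynomial in $t$, $\ell$ and the length of $S$. The first $\ell$-representative list of length $c\ell$ is computable in the same space, by going through all lists, strings and grammars. It exists by Proposition 10(a). The learner obtains its polynomially many bits from the teacher, one at a time.

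Once $t\ge s$, the set $V$ is never empty, so always $t<2s$. For each value of $t$, Proposition 11(b) allows at most $2(t+1)+1$ reductions of $V$. Summing over $t=1,2,4,\ldots$ gives $O(s)$ reductions. Together with Proposition 11(c), this bounds both the misses and the executions of step 2 by $O(s)$. The cost is therefore polynomial, and Proposition 7(a) gives identification. ∎

By Proposition 3(a), co-infinite languages of nondeterministic or alternating automata can thus be learned with alternating automata as the only conjectures. The cost is polynomial in $n$ and in the size of the target automaton. For context-free targets, every conjecture is the union of a context-free grammar and an alternating automaton, so it still denotes a context-free language.

One may want the final grammar to belong to $\mathcal G$ itself, and to be short. Equivalence of context-free grammars is undecidable, so for this we use stronger conjectures. We need the following result of Jeż and Okhotin [JO10].

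> Let $k\ge2$, and let $R$ be a linear context-free language of nonempty strings over the digits $1,\ldots,k-1$. Then $\{a^v : \text{the base-}k\text{ notation of } v \text{ is in } R\}$ is generated by a conjunctive grammar.

Their theorem covers languages of trellis automata, which include the linear context-free languages [Okh04].

**Proposition 16** *From a program, one can construct in polynomial time a conjunctive grammar over $\Sigma$ that generates a cofinite language if the program halts, and $\emptyset$ otherwise.*

PROOF. Fix a deterministic universal Turing machine whose halting configurations are their own successors. Write $\overleftarrow{c}$ for the reversal of $c$. Let $R$ consist of the strings
$$c_1\star c_3\star\cdots\star c_{2i+1}\diamond \overleftarrow{c_{2i}}\star\cdots\star\overleftarrow{c_2}\star\overleftarrow{c_0}\qquad(i\ge1)$$
in which each configuration $c_{j+1}$ succeeds $c_j$, and $c_{2i+1}$ is halting. As in [BB74], $R$ is the intersection of two linear context-free languages. One checks the steps from even to odd indices. The other checks the remaining steps and the halting condition.

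Regard the symbols as nonzero digits in some base $k$. By the quoted result and closure under intersection, one fixed conjunctive grammar generates
$$U=\{a^v:\text{the base-}k\text{ notation of } v \text{ is in } R\}.$$

Let $c$ be the initial configuration for the given program. Let $d$ and $e$ be the length and the numerical value of the digit string $\star\overleftarrow{c}$. A context-free grammar for $E=a^e(a^{k^d})^*$ can be built in polynomial time, using a nonterminal for each $a^{k^j}$ with $j\le d$. The set $U\cap E$ is nonempty exactly when some member of $R$ ends in $\star\overleftarrow c$, that is, when the program halts.

In the grammar for $U\cap E$, replace $a$ by a nonterminal that generates $\Sigma$. Taking inverse images under $w\mapsto a^{|w|}$ commutes with union, intersection and concatenation. So the new grammar generates $\{w:a^{|w|}\in U\cap E\}$. Finally, concatenate with $\Sigma^*$. ∎

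**Theorem 17** *Suppose that the learner of Theorem 15 is given an upper bound $s$ on the size of the co-infinite target and may also submit conjunctive grammars. Then it can be made to finish with a shortest $\mathcal G$-grammar for the target, still with $O(s)$ misses and cost $\mathrm{poly}(s,n)$.*

PROOF. By Proposition 16, one conjecture decides whether a program halts. Given $j\le s$ and a binary string $p$, consider a program that goes through the finitely many grammars $g$ of length $j$ with prefix $p$. For each of them, it searches for a string on which $g$ and $C$ differ. The program halts exactly when none of these grammars is equivalent to $C$.

With $O(s)$ such questions, the learner finds a shortest grammar of length at most $s$ equivalent to $C$, if there is one. It then replaces $C$ by that grammar. Do this initially and after each revision. The replacement does not change $L(C)$, so the previous analysis stands. Since eventually $L(C)=L$, the last grammar is a shortest one for $L$. ∎

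## 6 Lower Bounds

Our lower bounds apply to a criterion weaker than the one met in Corollary 13.

**Definition 18** A possibly randomized algorithm, given $s$ and $n$, *weakly learns $L$ in time $T$* if the following holds for every distribution $\mu$ on $L\cap\Sigma^{\le n}$ and every teacher with the given horizon. The algorithm draws examples from $\mu$, submits conjectures, and stops within $T$ steps. With probability at least $1/2$, it outputs a conjecture $C$ with $L(C)\subseteq L$ and $\mu(L(C))\ge1/2$.

To prove hardness, we must simulate the teacher. We choose targets whose unknown part is small enough to tabulate, yet too large for the learner to read. A successful learner then distinguishes a pseudorandom table from a random one. This use of whole truth tables comes from the natural proofs argument [RR97].

Suppose that we have the table of a function $f:\{0,1\}^m\to\{0,1\}$, distinct strings $w_x$ for $x\in\{0,1\}^m$, and a target $L_f$ such that $w_x\in L_f$ exactly when $f(x)=1$. Put $M=2^m$.

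Test on $f$

1. If $f$ takes one of its two values fewer than $M/4$ times, output $1$ and stop.
2. Run the learner on $L_f$ for at most $T$ steps, with $\mu$ uniform on $\{w_x:f(x)=1\}$.
3. If it outputs a grammar $C$, compute $Y=\{x:w_x\in L(C)\}$. Output $1$ if $|Y|\ge M/8$ and $f$ equals $1$ throughout $Y$. In all other cases output $0$.

End of test

If the learner weakly learns $L_f$ whenever $f$ gets past step 1, the test outputs $1$ with probability at least $1/2$. Sampling from $\mu$ with a bounded number of fair coins changes this by a negligible amount.

**Proposition 19** *Suppose that each reply of the simulated teacher is acceptance, some $w_x$, or one string determined by the conjecture alone. For uniformly random $f$, the test outputs $1$ with probability at most*
$$2e^{-M/8}+(M+3)^T\,2^{-M/8}.$$

PROOF. Hoeffding's inequality gives the first term for step 1. Now fix the learner's coins. It receives at most $T$ examples and replies, each having at most $M+2$ possible values. So $Y$ lies in a collection of at most $(M+3)^T$ sets, and this collection does not depend on $f$. A random $f$ equals $1$ on a fixed set of size at least $M/8$ with probability at most $2^{-M/8}$. ∎

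For the exact exponent we need a strong assumption. It says that, for some function, no attack is exponentially faster than trying all keys.

**Assumption E.** There is a polynomial-time function $F:\{0,1\}^\kappa\times\{0,1\}^\kappa\to\{0,1\}$ with the following property. For each $\epsilon>0$, every uniform probabilistic oracle algorithm running in time $2^{(1-\epsilon)\kappa}$ has advantage $o(1)$ in distinguishing $F(K,\cdot)$, for random $K$, from a random function.

We say that a learner has *linearly parsable conjectures* if $w\in L(h)$ can be decided for its conjectures $h$ in time $|h|\cdot\mathrm{poly}(s,|w|,\log|h|)$. The learner of Corollary 13 has this property.

**Theorem 20** *Under Assumption E, there is a parsable system with the following property. Let $\alpha\in(0,1)$ be rational, let $\beta<\min(\alpha,1-\alpha)$, and put $n=\lceil\alpha s\rceil$. No learner with linearly parsable conjectures weakly learns in time $2^{\beta s}$, for all large $s$, all targets of size at most $s$ with*
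$$2^{n-2}\le\sigma_N(L)\le2^{n+1}.$$
*This holds for every horizon $N\ge n$, even if the teacher returns least counterexamples.*

PROOF. A grammar codes a pair $(K,m)$, with $m\le\kappa=|K|$, in $s(\kappa)=\kappa+O(\log\kappa)$ bits. Put $f(x)=F(K,x0^{\kappa-m})$ for $x\in\{0,1\}^m$. The grammar generates
$$L_f=\Sigma^*-\{x\in\{0,1\}^m:f(x)=0\}.$$
This system is parsable.

Suppose that a learner as in the statement exists. We may take $\beta$ positive and rational. Let $s=s(\kappa)$, $m=n=\lceil\alpha s\rceil$, $w_x=x$ and $T=\lceil 2^{\beta s}\rceil$. For large $\kappa$ we have $m\le\kappa$.

If $f$ gets past step 1 of the test, then $2^{n-2}\le\sigma_N(L_f)<2^{n+1}$. So for every key, the test outputs $1$ with probability at least $1/2-o(1)$. Since $\beta<\alpha$, we have $T\log(M+3)=o(M)$. By Proposition 19, the test outputs $1$ on a random function with probability $o(1)$.

The test reads the table with $M$ oracle calls. It answers a conjecture by trying it on every $x$ with $f(x)=0$, in order. The conjectures have total length at most $T\cdot\mathrm{poly}(s)$. Hence the test takes time
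$$MT\cdot\mathrm{poly}(s)=2^{(\alpha+\beta+o(1))\kappa}.$$
Since $\alpha+\beta<1$, this contradicts Assumption E. ∎

On these targets, Corollary 13 gives time $2^{\min(\alpha,1-\alpha)s}\,\mathrm{poly}(s)$, so the exponents agree. Taking $N=n$ also shows that, under Assumption E, a horizon of $\alpha s$ with $\alpha<1$ does not suffice for polynomial time with such conjectures. This remains so when a quarter of the binary strings of that length are non-members.

For familiar formalisms, a standard assumption already excludes polynomial time.

**Assumption P.** There is a pseudorandom function family on $\kappa$-bit inputs, secure against probabilistic polynomial time, whose members have Boolean formulas of size polynomial in $\kappa$.

This follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers [NR04]. The encoding of formulas by automata in the next proof follows [PW90, KV94, AK95].

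**Theorem 21** *Suppose that Assumption P holds, and measure the size of targets by nondeterministic finite automata.*

*(a) The cofinite languages are not weakly learnable in time $\mathrm{poly}(s,n)$ with conjectures from any parsable system, for any horizon $N\ge n$.*

*(b) The finite languages are not weakly learnable in time $\mathrm{poly}(s,n)$ with context-free grammars as conjectures and horizon $\infty$.*

PROOF. Restrict the pseudorandom function to $m\le\kappa$ input bits by padding with zeros. The resulting function $f$ has a formula over AND, OR and NOT with at most $z=\kappa^{O(1)}$ leaves. It therefore has an acyclic branching program with at most $z$ inner nodes. Let $w_x=x^z$ be $x$ repeated $z$ times, and let $n=mz$.

A deterministic automaton with $O(mz)$ states can perform one step of the branching program on each block of $m$ letters. It accepts $w_x$ exactly when $f(x)=1$. Define
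$$L_f=\Sigma^*-\{w_x:f(x)=0\},\qquad L'_f=L_f\cap\Sigma^n.$$
A string belongs to $L_f$ exactly when at least one of the following holds:

- its length is not $n$;
- it contains a letter other than $0$ and $1$;
- two of its letters at distance $m$ differ;
- the above automaton accepts it.

So both languages have nondeterministic automata with $O(m^2z^2)$ states. Choose a size bound $s=\kappa^{O(1)}$ that is valid for all $m\le\kappa$.

A polynomial-time learner then runs in time at most some polynomial $T=T(\kappa)\ge\kappa$ that does not depend on $m$. Choose $m=\lceil2\log T\rceil$, which is at most $\kappa$ for large $\kappa$. Then $M$ is polynomial in $\kappa$, and the bound in Proposition 19 tends to zero. The test contradicts Assumption P once we simulate the teacher in polynomial time, with replies of the permitted kinds.

For (a), use $L_f$, and parse each $w_x$ with $f(x)=0$ using the conjecture.

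For (b), use $L'_f$. First decide whether the conjecture generates a string of length other than $n$. This is the emptiness problem for the intersection of a context-free grammar with a finite automaton, and takes polynomial time. If there is no such string, proceed as in (a).

Otherwise return $\Lambda$ if the conjecture generates it. If it does not, put the intersection grammar into Chomsky normal form. Run the usual marking algorithm for productive nonterminals, and keep for each nonterminal the first rule that marked it. The resulting acyclic grammar generates a single string, which is a counterexample determined by the conjecture alone. It may be very long, but any requested letter of it is computable in polynomial time, and the learner reads at most $T$ letters. ∎

Since nondeterministic automata convert efficiently to context-free grammars, both statements also hold when size is measured by context-free grammars. By Proposition 7(b), they also exclude safe monotone learners with polynomial cost and polynomially many misses. Thus, under Assumption P, Theorem 15 needs both its restriction to co-infinite targets and conjectures more succinct than context-free grammars.

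Two questions remain.

Open Question: Can the bound of Theorem 12 be attained deterministically on cofinite targets?

Open Question: Can every context-free language with an $s$-bit grammar be learned, with parsable conjectures, at cost $2^{o(s)}\,\mathrm{poly}(n)$?

## 7 Conclusions

For every parsable formalism, a randomized learner with a size bound needs time at most $1+\min(\sigma,2^s/\sigma)$, up to a polynomial factor, when its conjectures may include alternating automata. Targets with very small complements are easy because the exceptions can be listed. Targets with very large complements are easy because checking a conjecture against them performs a large search. Under Assumption E, and for linearly parsable conjectures, the bound has the right exponent for some formalism, and the hardest targets lie near $\sigma=2^{s/2}$.

The savings come from computation done by the teacher, so the results describe the power of the model and are not a proposal about how children learn. Jain and Kinber showed that arbitrary conjectures can make a teacher answer undecidable questions. A strong form of this effect survives when conjectures must be parsed quickly and the target must be identified exactly. It is enough to learn every co-infinite context-free language in deterministic polynomial time.

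## References

[AEF15] D. Angluin, S. Eisenstat, and D. Fisman. Learning regular languages via alternating automata. In *Proceedings of IJCAI*, 2015.

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[BB74] B. Baker and R. Book. Reversal-bounded multipushdown machines. *Journal of Computer and System Sciences*, 8:315–332, 1974.

[BCG+96] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52:421–433, 1996.

[BF72] J. Bārzdiņš and R. Freivalds. On the prediction of general recursive functions. *Soviet Mathematics Doklady*, 13:1224–1228, 1972.

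[BGP00] M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163:510–526, 2000.

[CE07] A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, 8:1725–1745, 2007.

[CKS81] A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. *Journal of the ACM*, 28:114–133, 1981.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[HMVZ26] S. Hanneke, A. Mehrotra, G. Velegkas, and M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.

[JK06] S. Jain and E. Kinber. On learning languages from positive data and a limited number of short counterexamples. In *Proceedings of COLT*, volume 4005 of *Lecture Notes in Artificial Intelligence*. Springer, 2006.

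[JK08] S. Jain and E. Kinber. Learning languages from positive data and negative counterexamples. *Journal of Computer and System Sciences*, 74:431–456, 2008.

[JO10] A. Jeż and A. Okhotin. Conjunctive grammars over a unary alphabet: undecidability and unbounded growth. *Theory of Computing Systems*, 46:27–58, 2010.

[JS07] P. Jančar and Z. Sawa. A note on emptiness for alternating finite automata with a one-letter alphabet. *Information Processing Letters*, 104:164–167, 2007.

[JVV86] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[KV94] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41:67–95, 1994.

[NR04] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51:231–262, 2004.

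[Okh01] A. Okhotin. Conjunctive grammars. *Journal of Automata, Languages and Combinatorics*, 6:519–535, 2001.

[Okh04] A. Okhotin. On the equivalence of linear conjunctive grammars and trellis automata. *RAIRO Theoretical Informatics and Applications*, 38:69–88, 2004.

[Pit89] L. Pitt. Inductive inference, DFAs, and computational complexity. In *Analogical and Inductive Inference*, volume 397 of *Lecture Notes in Artificial Intelligence*, pages 18–44. Springer, 1989.

[PW90] L. Pitt and M. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41:430–467, 1990.

[RR97] A. Razborov and S. Rudich. Natural proofs. *Journal of Computer and System Sciences*, 55:24–35, 1997.

[Sak90] Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76:223–242, 1990.

[Sto83] L. Stockmeyer. The complexity of approximate counting. In *Proceedings of STOC*, pages 118–126, 1983.
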